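# A short proof of the recoverability criterion for noisy quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expectation value distorted by noise can sometimes be restored by applying a linear combination of quantum channels before the measurement. For a finite-dimensional noise channel, Zhao, Zhao, Xia and Wang proved that this is possible exactly when the observable lies in the image of the adjoint channel. Their construction divides observables into cases by rank and trace. We give a proof of a few lines, in which a single rank-one formula serves every observable that is not a multiple of the identity. Adding one term makes the retriever trace-preserving. For the same recoverable, non-scalar observables, we also express the minimum retrieving cost as a norm minimization. The rank-one formula attains this minimum whenever the extreme eigenvalues of the observable are opposite.

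## 1 Introduction

### 1.1 Background

Many quantum algorithms end by estimating an expectation value $\operatorname{Tr}[\rho O]$, while the device supplies only a noisy state $\mathcal N(\rho)$. Probabilistic error cancellation removes the resulting bias by simulating the inverse of $\mathcal N$ with a signed combination of channels [1, 2]. When only one observable matters, a full inverse is unnecessary.

Zhao, Zhao, Xia and Wang [3, Theorem 2] determined what is necessary. A Hermitian-preserving, trace-scaling map that restores the expectation value of $O$ exists if and only if $O=\mathcal N^\dagger(Q)$ for some observable $Q$. The work in their proof lies in meeting the trace-scaling constraint. They build the adjoint of the map from support and kernel projections, in three cases determined by the rank and trace of $O$. Two of the cases need an auxiliary observable and a correction to $Q$, and a separate lemma converts the result back to a trace-scaling map.

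Related recovery maps have been obtained by other means. The time-reversal construction of Ref. [4] requires compatibility conditions between the channel and the observable. Generalized inverses and extensions from subspaces are used for non-invertible dynamics in Refs. [5, 6]. Here too the trace needs attention, since the Moore–Penrose inverse of a channel need not preserve it [7]. This leaves two questions:

1. *Can the retriever be written down directly from $O$ and $Q$?*
2. *Is a retriever obtained so simply more expensive to run?*

### 1.2 Contributions

We answer the first question by working with the retriever itself instead of its adjoint. A map whose outputs are all traceless is automatically trace-scaling, and any non-scalar observable has a nonzero pairing with some traceless operator. These two facts prove the theorem of Ref. [3] in full (Theorem 1). The proof uses no classification by rank or trace, no correction to $Q$, no inverse or extension of a map, and no lemma from Ref. [3].

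For the second question, we determine the minimum cost for every recoverable non-scalar observable (Proposition 2). A suitable choice of $Q$ makes our retriever optimal when the extreme eigenvalues of $O$ are opposite, as they are for non-identity Pauli operators.

Several ingredients come from earlier work. The necessity argument, the treatment of scalar observables and the goal $\mathcal D^\dagger(O)=Q$ are those of Ref. [3]. The retrievers in its Supplemental Material, for Pauli observables under two noise models, already have rank one and traceless outputs. Our observation is that this form proves the general theorem. Measuring a preimage $Q$ to estimate $O$ appears in the work of Watanabe, Sagawa and Ueda [8]. The shift by a multiple of the identity in Proposition 2 is akin to the observable shift of Ref. [9].

### 1.3 Preliminaries

As in Ref. [3], the input and output spaces of the noise have the same finite dimension $d$, and we identify them. We write $\mathcal L^{\rm H}$ for the Hermitian operators, also called observables, and $\|\cdot\|$ for the operator norm. An observable is *scalar* if it is a multiple of $I$.

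A linear map $\mathcal D$ is *Hermitian-preserving* (HP) if it maps $\mathcal L^{\rm H}$ into itself. It is *trace-scaling* (TS) if there is a real $s$ with $\operatorname{Tr}[\mathcal D(W)]=s\operatorname{Tr}[W]$ for all operators $W$. As in Ref. [3], $s=0$ is allowed. The case $s=1$ is *trace-preserving* (TP), and a quantum channel is a completely positive TP map.

The adjoint of an HP map is determined by
$$
\operatorname{Tr}[\mathcal D(W)\,V]=\operatorname{Tr}[W\,\mathcal D^\dagger(V)].
$$
It is again HP, because the left side is real for Hermitian $W$ and $V$. If $\mathcal D$ is TP, then $\mathcal D^\dagger(I)=I$.

Given a channel $\mathcal N$ and an observable $O$, a *retriever* is an HPTS map $\mathcal D$ with
$$
\mathcal N^\dagger\circ\mathcal D^\dagger(O)=O. \tag{1}
$$
Since states span all operators, Eq. (1) says precisely that $\operatorname{Tr}[\mathcal D\circ\mathcal N(\rho)\,O]=\operatorname{Tr}[\rho O]$ for every state $\rho$.

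## 2 Main Results

### 2.1 The Recoverability Criterion

**Theorem 1** (Recoverability criterion [3]). *Let $\mathcal N$ be a quantum channel and $O$ an observable. There is an HPTS map $\mathcal D$ with $\mathcal N^\dagger\circ\mathcal D^\dagger(O)=O$ if and only if $O\in\mathcal N^\dagger(\mathcal L^{\rm H})$.*

The idea is to read off the expectation value of a preimage $Q$ and store it in a traceless operator, from which $O$ can read it back.

**Proof.** If $\mathcal D$ exists, then $\mathcal D^\dagger(O)$ is a Hermitian preimage of $O$ under $\mathcal N^\dagger$.

Conversely, let $O=\mathcal N^\dagger(Q)$ with $Q$ Hermitian. If $O$ is scalar, take $\mathcal D=\mathrm{id}$, since $\mathcal N^\dagger(I)=I$. Otherwise $O$ has unit eigenvectors $|\psi\rangle,|\phi\rangle$ with eigenvalues $\lambda\neq\mu$. Set
$$
\boxed{\;\mathcal D(W)=\operatorname{Tr}[WQ]\,\Delta,\qquad 
\Delta=\frac{|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|}{\lambda-\mu}.\;} \tag{2}
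$$
This map is HP because $Q$ and $\Delta$ are Hermitian, and TS because $\operatorname{Tr}[\Delta]=0$. Since $\operatorname{Tr}[\Delta O]=1$, we have $\operatorname{Tr}[\mathcal D(W)\,O]=\operatorname{Tr}[WQ]$ for all $W$. Thus $\mathcal D^\dagger(O)=Q$, and $\mathcal N^\dagger\circ\mathcal D^\dagger(O)=O$. $\blacksquare$

**Remark 1.** The theorem also holds with HPTP in place of HPTS. For non-scalar $O$, replace Eq. (2) by
$$
\mathcal D(W)=W+\operatorname{Tr}[W(Q-O)]\,\Delta .
$$
This map is HP, it is TP because $\operatorname{Tr}[\Delta]=0$, and it satisfies $\mathcal D^\dagger(O)=O+(Q-O)=Q$. For scalar $O$, the identity map is already TP.

### 2.2 The Cost of the Retriever

The proof of Theorem 1 is complete, and we turn to the second question. A retriever is run by writing it as a finite sum $\mathcal D=\sum_jc_j\mathcal D_j$, with real $c_j$ and channels $\mathcal D_j$, and sampling the terms. The *retrieving cost* $\gamma_O(\mathcal N)$ is the least value of $\sum_j|c_j|$ over all retrievers and all such decompositions [3].

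**Proposition 2** (Retrieving cost). *Let $\mathcal N$ be a channel and let $O\in\mathcal N^\dagger(\mathcal L^{\rm H})$ be non-scalar, with largest eigenvalue $\lambda=m+r$ and smallest eigenvalue $\mu=m-r$. Then*
$$
\gamma_O(\mathcal N)=\min_{\substack{Q\in\mathcal L^{\rm H},\ s\in\mathbb R\\ \mathcal N^\dagger(Q)=O}}\ \max\left\{|s|,\ \frac{\|Q-smI\|}{r}\right\}. \tag{3}
$$
*In particular, if $\lambda=-\mu$, then*
$$
\gamma_O(\mathcal N)=\min\left\{\frac{\|Q\|}{\|O\|}\ :\ Q\in\mathcal L^{\rm H},\ \mathcal N^\dagger(Q)=O\right\}, \tag{4}
$$
*and the retriever (2), built from a minimizing $Q$ and the extreme eigenvalues, attains this cost.*

**Proof.** The minimum in Eq. (3) exists because the feasible set is closed and nonempty, and the objective is continuous with bounded sublevel sets.

For the lower bound, let $\mathcal D=\sum_jc_j\mathcal D_j$ be a retriever. Put $Q=\mathcal D^\dagger(O)$ and $s=\sum_jc_j$. This pair is feasible, and $|s|\le\sum_j|c_j|$. Each $\mathcal D_j^\dagger$ is positive and unital, so it preserves the inequalities $-rI\le O-mI\le rI$. Hence
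$$
\|Q-smI\|=\Big\|\sum_jc_j\mathcal D_j^\dagger(O-mI)\Big\|\le r\sum_j|c_j|.
$$

For the upper bound, take a feasible pair $(Q,s)$ with objective value $\gamma$. Then $\gamma>0$, since $Q\ne0$, and $T=(Q-smI)/(\gamma r)$ satisfies $\|T\|\le1$. Let $|\psi\rangle,|\phi\rangle$ be unit eigenvectors of $O$ for $\lambda,\mu$. The maps
$$
\mathcal D_\pm(W)=\operatorname{Tr}\!\Big[W\frac{I\pm T}{2}\Big]|\psi\rangle\langle\psi|+\operatorname{Tr}\!\Big[W\frac{I\mp T}{2}\Big]|\phi\rangle\langle\phi|
$$
are measure-and-prepare channels with $\mathcal D_\pm^\dagger(O)=mI\pm rT$. Therefore
$$
\mathcal D=\frac{s+\gamma}{2}\,\mathcal D_++\frac{s-\gamma}{2}\,\mathcal D_-
$$
satisfies $\mathcal D^\dagger(O)=smI+\gamma rT=Q$ and is a retriever. Since $|s|\le\gamma$, the absolute values of its coefficients sum to $\gamma$. This proves Eq. (3).

If $\lambda=-\mu$, then $m=0$ and $r=\|O\|$, so $s=0$ is optimal and Eq. (4) follows. For $s=0$, the map $\mathcal D$ above is exactly the one in Eq. (2). $\blacksquare$

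### 2.3 Case Study

Ref. [3] computes the cost for two noise models by exhibiting primal and dual solutions of a semidefinite program. Both results can be read off from Eq. (4).

*Generalized amplitude damping.* For damping factor $0\le\epsilon<1$ and temperature parameter $0\le p\le1$, the adjoint channel fixes $I$, multiplies the Pauli operators $X$ and $Y$ by $\sqrt{1-\epsilon}$, and sends $Z$ to $(1-\epsilon)Z+\epsilon(2p-1)I$. It is invertible, so preimages are unique. Those of $X$, $Y$ and $Z$ are $X/\sqrt{1-\epsilon}$, $Y/\sqrt{1-\epsilon}$ and $(Z-\epsilon(2p-1)I)/(1-\epsilon)$. Taking norms gives
$$
\gamma_X=\gamma_Y=\frac1{\sqrt{1-\epsilon}},\qquad \gamma_Z=\frac{1+\epsilon|2p-1|}{1-\epsilon}.
$$

*Mixed Pauli noise.* Let $\mathcal N(\rho)=\sum_\sigma p_\sigma\,\sigma\rho\sigma$ be a Pauli channel on $n$ qubits, and let $O\neq I$ be a Pauli operator. Then $\mathcal N(O)=\mathcal N^\dagger(O)=\eta O$, where $\eta=\sum_\sigma\pm p_\sigma$ with the plus sign exactly when $\sigma$ commutes with $O$. Any preimage $Q$ of $O$ obeys
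$$
d=\operatorname{Tr}[O\,\mathcal N^\dagger(Q)]=\eta\operatorname{Tr}[OQ]\le|\eta|\,d\,\|Q\|.
$$
Thus no retriever exists when $\eta=0$. When $\eta\neq0$, the preimage $Q=O/\eta$ attains the bound, and $\gamma_O(\mathcal N)=1/|\eta|$.

## 3 Conclusions

The recoverability criterion of Ref. [3] follows from one operator $\Delta$ with $\operatorname{Tr}[\Delta]=0$ and $\operatorname{Tr}[\Delta O]=1$, which exists for every non-scalar observable. The resulting rank-one retriever can also be chosen to have minimum cost when the extreme eigenvalues of $O$ are opposite. It would be interesting to find an analogue of the cost formula (3) for a single retriever that must restore several observables at once.
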